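\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\expec}{\mathbb{E}}
\newcommand{\prob}{\mathrm{P}}
\newcommand{\Gproc}{\mathbb{G}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\mass}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\rightsquigarrow}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{A short martingale proof of the central limit theorem\\
for mean spectra of metric measure Laplacians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mordant and Munk showed that the empirical mean of the $\rho$-spectra of
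random finite metric measure spaces is asymptotically Gaussian, uniformly in
the scale $\rho$. We give an elementary proof of their theorem. Rounding each
increment of an eigenvalue to $0$ or $1$ at a random threshold produces a
martingale, and Doob's inequality reduces tightness to the fourth moment of a
binomial variable. Neither chaining nor any Donsker theorem is used, and the
law of the distances is arbitrary.
\end{abstract}

\noindent\textbf{Key words.} Metric measure spaces; Laplacian spectrum;
functional central limit theorem; martingales

\section{Introduction}

When the observations in a data set are shapes, networks or molecules, one
needs summaries that do not depend on how the objects are labelled or
positioned. A common approach is to regard each object as a metric measure
space, or mm-space, and to compute invariants of that space \cite{Memoli}.
Building on the $\rho$-Laplacian of Burago, Ivanov and Kurylev \cite{BIK},
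Mordant and Munk \cite{MM} proposed the $\rho$-spectrum, which consists of the
Laplacian eigenvalues of a weighted graph joining the points at distance less
than $\rho$. Their main result \cite[Theorem~5.2]{MM} is a central limit
theorem for the mean $\rho$-spectrum as a process in $\rho$. It underlies
their bootstrap test for comparing two samples of objects.

The difficulty lies in asymptotic tightness. In \cite{MM}, interlacing, an
eigenvalue perturbation bound and Gershgorin's theorem are used to build
brackets from the laws of all the pairwise distances. Ossiander's bracketing
theorem \cite{Ossiander}, \cite[Theorem~19.5]{vdV} then applies. The shortest
earlier route that we know of is to note that the eigenvalues are bounded and
monotone in $\rho$, and to quote a central limit theorem for monotone
processes, such as \cite[Example~2.11.16]{vdVW} or \cite[Theorem~2]{Nguyen}.
This moves the work into the quoted result. Its standard proofs bound either
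bracketing numbers (see \cite[Lemma~8]{AMR} for a recent account) or a
Vapnik--Chervonenkis index \cite[Lemma~9.10]{Kosorok}, and then invoke a
general Donsker theorem. That theorem is proved by chaining through
approximations at all scales, together with Bernstein's inequality and
adaptive truncation in the first case, or with symmetrisation and sub-Gaussian
estimates in the second.

In this paper, we prove tightness directly, with one partition and one moment
computation. The partition consists of intervals on which a mean eigenvalue
varies by less than $\delta$. On each of them, the increments of the centred
process are conditional expectations of a centred binomial process, which is a
martingale up to a deterministic factor. Doob's inequality therefore bounds
the fourth moment of the oscillation by $O(\delta^2+\delta/n)$. There are
$O(1/\delta)$ intervals, so a union bound finishes the proof. The outside
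results needed are the Courant--Fischer formula, the inequalities of Jensen
and Doob, the finite-dimensional central limit theorem, and the usual
characterisation of weak convergence in $\ell^\infty$, on which the earlier
proofs also rest.

The ingredients are classical, and our contribution is only their combination
into a short proof. The comparison of bounded variables with Bernoulli
variables by convexity goes back to Hoeffding \cite{Hoeffding}. For monotone
processes, the closest work is that of Nguyen et al.\
\cite[Theorem~1]{Nguyen}, who extend the Dvoretzky--Kiefer--Wolfowitz
inequality from indicators to bounded monotone losses. The martingale is the
familiar one attached to an empirical distribution function
\cite[Section~3.6]{SW}; Reeve \cite{Reeve} applies Doob's inequality to a
relative of it to obtain local deviation bounds. For the uniform empirical
process, a proof from a single grid and a maximal inequality is given by
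Pollard \cite[Section~V.2]{Pollard}.

Section~\ref{sec:spec} recalls the $\rho$-spectrum and establishes the path
properties that we need. Section~\ref{sec:lim} describes the sampling model,
proves the maximal inequality and deduces the theorem. It closes with an
example.

\medskip
\textit{Notation.} We write $[K]=\{1,\dots,K\}$. For a set $T$,
$\ell^\infty(T)$ is the space of bounded real functions on $T$ with the
supremum norm. The oscillation of $z$ on $C\subset T$ is
$\osc(z,C)=\sup_{s,t\in C}|z(s)-z(t)|$. Outer probability is denoted by
$\prob^*$, and $\dto$ stands for weak convergence in the sense of
\cite[Chapter~18]{vdV}.

\section{The $\rho$-spectrum of a finite metric measure space}
\label{sec:spec}

An mm-space with $K$ points is given by a distance matrix
$(d_{j\ell})_{j,\ell\in[K]}$ and positive masses $\mu_1,\dots,\mu_K$. For
$\rho\ge0$, let $L^\rho$ be the Laplacian of the graph on $[K]$ with edge
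weights $\mu_j\mu_\ell\ind\{d_{j\ell}<\rho\}$. It is the symmetric matrix
determined by
\begin{equation}\label{eq:form}
 u^\top L^\rho u=\sum_{j<\ell}\mu_j\mu_\ell\,
 \ind\{d_{j\ell}<\rho\}\,(u_j-u_\ell)^2,\qquad u\in\reals^K .
\end{equation}
The \emph{$\rho$-spectrum} $\Lambda^\rho$ is the vector of its eigenvalues
$\Lambda^\rho_1\le\dots\le\Lambda^\rho_K$.

\begin{lemma}\label{lem:paths}
If $\sum_j\mu_j\le\mass$, then each function $\rho\mapsto\Lambda_k^\rho$ is
nondecreasing and left-continuous, with values in $[0,\mass^2]$.
\end{lemma}

\begin{proof}
The form \eqref{eq:form} is nonnegative and nondecreasing in $\rho$. By the
Courant--Fischer formula
\[
 \Lambda_k^\rho=\min_{\dim H=k}\ \max_{u\in H,\ \|u\|_2=1}u^\top L^\rho u ,
\]
the same holds for each eigenvalue. In particular,
$\Lambda_k^\rho\le\tr L^\rho\le\sum_{j\ne\ell}\mu_j\mu_\ell\le\mass^2$.
Finally, $L^\rho$ is a left-continuous step function of $\rho$, and hence so
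is $\Lambda_k^\rho$.
\end{proof}

No other spectral information will be needed.

\section{The limit law of the mean spectrum}
\label{sec:lim}

\subsection{Random mm-spaces and the estimator}

As in \cite[Section~5.1]{MM}, we observe $n$ independent copies of a random
pair $(d,\mu)$, made of a $K\times K$ distance matrix and a vector of masses.
Within one observation, the distances and masses may depend on each other in
any way, and their laws may have atoms. Let
$\Lambda_i^\rho=(\Lambda^\rho_{i,k})_{k\in[K]}$ be the $\rho$-spectrum of the
$i$-th observation. It is measurable, because the ordered eigenvalues are
continuous functions of a symmetric matrix. The mean spectrum and its
estimator have coordinates
\[
 \lambda_k^\rho=\expec\Lambda_{1,k}^\rho,\qquad
 \widehat\lambda_k^\rho=\frac1n\sum_{i=1}^n\Lambda_{i,k}^\rho,
 \qquad k\in[K].
\]

\subsection{A maximal inequality}

The following lemma is the only estimate in the proof. It relies on Doob's
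$L^4$ inequality \cite[Chapter~14]{Williams}: a real martingale
$M(1),\dots,M(r)$ satisfies $\expec\max_t M(t)^4\le(4/3)^4\,\expec M(r)^4$.

\begin{lemma}\label{lem:max}
Let $Y_1,\dots,Y_n$ be i.i.d.\ random vectors in $\reals^r$ such that
$0\le Y_i(1)\le\dots\le Y_i(r)\le1$ and $\expec Y_i(r)\le\delta\le1/2$. Then
\[
 \expec\max_{t\in[r]}\Big|\sum_{i=1}^n\big(Y_i(t)-\expec Y_i(t)\big)\Big|^4
 \le (8/3)^4\,(3n^2\delta^2+n\delta).
\]
\end{lemma}

\begin{proof}
Let $U_1,\dots,U_n$ be uniform on $[0,1]$, independent of each other and of
$Y=(Y_1,\dots,Y_n)$. Put
\[
 B_i(t)=\ind\{U_i>Y_i(t)\},\qquad q(t)=\expec B_i(t),\qquad
 S(t)=\sum_{i=1}^n\big(q(t)-B_i(t)\big).
\]
Since $\expec[B_i(t)\mid Y]=1-Y_i(t)$, we have
$q(t)=1-\expec Y_i(t)\in[1/2,1]$, and the sum in the statement equals
$\expec[S(t)\mid Y]$.

The sequences $B_1,\dots,B_n$ are independent and nonincreasing. Condition on
their values up to time $t<r$. If $B_i(t)=0$, then $B_i(t+1)=0$. The event
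$B_i(t)=1$ determines the whole past of $B_i$, so on this event $B_i(t+1)=1$
has conditional probability $q(t+1)/q(t)$. In both cases, the conditional
mean of $B_i(t+1)/q(t+1)$ is $B_i(t)/q(t)$. Hence $S(t)/q(t)$ is a
martingale.

Using in turn Jensen's inequality, $q\le1$, and Doob's inequality with
$q(r)\ge1/2$, we obtain
\[
 \expec\max_t\big|\expec[S(t)\mid Y]\big|^4
 \le\expec\max_t S(t)^4
 \le\expec\max_t\Big(\frac{S(t)}{q(t)}\Big)^4
 \le(8/3)^4\,\expec S(r)^4 .
\]
The summands $\xi_i=q(r)-B_i(r)$ of $S(r)$ are i.i.d.\ and centred, with
$\expec\xi_i^4\le\expec\xi_i^2=q(r)(1-q(r))\le\delta$. Therefore
\[
 \expec S(r)^4=3n(n-1)(\expec\xi_1^2)^2+n\,\expec\xi_1^4
 \le3n^2\delta^2+n\delta. \qedhere
\]
\end{proof}

\subsection{Asymptotic distribution}

We first recall the characterisation of weak convergence in $\ell^\infty(T)$
\cite[Theorem~18.14]{vdV}. A sequence of processes $Z_n$ with bounded paths on
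a set $T$ converges weakly to a tight random element of $\ell^\infty(T)$ if
and only if
\begin{itemize}
\item[(i)] its finite-dimensional distributions converge weakly, and
\item[(ii)] for all $\eps,\eta>0$, there is a finite partition $\mathcal C$
of $T$ such that
\[
 \limsup_{n\to\infty}\,
 \prob^*\Big(\max_{C\in\mathcal C}\osc(Z_n,C)\ge\eps\Big)\le\eta .
\]
\end{itemize}
Let $\ell_K^\infty([0,D])$ be the space of bounded functions
$z:[0,D]\to\reals^K$ with the norm $\sup_\rho\|z(\rho)\|_\infty$. It is the
same space as $\ell^\infty(T)$ with $T=[K]\times[0,D]$.

\begin{theorem}[Mordant and Munk]\label{thm:main}
Suppose that the total mass of the random mm-space is at most a constant
$\mass$, and let $D>0$. Then, as $n\to\infty$,
\[
 \Big(\sqrt n\,\big(\widehat\lambda^\rho-\lambda^\rho\big)\Big)_{\rho\in[0,D]}
 \dto\Gproc\qquad\text{in }\ell_K^\infty([0,D]),
\]
where $\Gproc$ is a tight centred Gaussian process with covariance
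$\expec[\Gproc_k(\rho)\Gproc_\ell(\rho')]
=\Cov(\Lambda_{1,k}^\rho,\Lambda_{1,\ell}^{\rho'})$.
\end{theorem}

\begin{rmk}[Bound on the distances]
In \cite{MM}, the distances are also assumed to be smaller than $D$. The proof
below does not use this, and it remains valid with $[0,\infty)$ in place of
$[0,D]$.
\end{rmk}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Dividing the masses by $\mass$ divides the spectrum by $\mass^2$, so we may
assume $\mass=1$. Set
$Z_n(k,\rho)=\sqrt n\,(\widehat\lambda_k^\rho-\lambda_k^\rho)$. By
Lemma~\ref{lem:paths}, all eigenvalues lie in $[0,1]$. Thus $Z_n$ has bounded
paths, and the multivariate central limit theorem gives (i), with centred
Gaussian limits having the stated covariance. It remains to check (ii).

Fix $\delta\in(0,1/2]$ and let $\mathcal C$ consist of the nonempty sets among
\[
 \{k\}\times\big\{\rho\in[0,D]:\ j\delta\le\lambda_k^\rho<(j+1)\delta\big\},
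 \qquad k\in[K],\quad j=0,\dots,\lfloor1/\delta\rfloor .
\]
This is a partition of $T$ into at most $2K/\delta$ cells. Consider one cell
$C=\{k\}\times I$. Since $\lambda_k^\rho$ is nondecreasing in $\rho$, the set
$I$ is an interval, possibly a single point.

Take $F=\{\rho_1<\dots<\rho_r\}\subset I$. The increments
$Y_i(t)=\Lambda_{i,k}^{\rho_t}-\Lambda_{i,k}^{\rho_1}$ lie in $[0,1]$, are
nondecreasing in $t$, and satisfy
$\expec Y_i(r)=\lambda_k^{\rho_r}-\lambda_k^{\rho_1}<\delta$. With
$c=(16/3)^4$, Lemma~\ref{lem:max} gives
\begin{equation}\label{eq:cell}
 \expec\big[\osc(Z_n,\{k\}\times F)^4\big]
 \le2^4\,\expec\max_{t\in[r]}|Z_n(k,\rho_t)-Z_n(k,\rho_1)|^4
 \le c\,\Big(3\delta^2+\frac\delta n\Big).
\end{equation}
Let $F$ increase to the countable set formed by the rational points of $I$ and
the least point of $I$, if there is one. By Lemma~\ref{lem:paths} and
dominated convergence, $Z_n(k,\cdot)$ is left-continuous, so the oscillations
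increase to $\osc(Z_n,C)$. The latter is therefore measurable, and it obeys
the bound \eqref{eq:cell} by monotone convergence.

A union bound over the cells and Markov's inequality now yield
\[
 \prob\Big(\max_{C\in\mathcal C}\osc(Z_n,C)\ge\eps\Big)
 \le\frac{2K}{\delta}\cdot\frac{c}{\eps^4}\Big(3\delta^2+\frac\delta n\Big)
 =\frac{2cK}{\eps^4}\Big(3\delta+\frac1n\Big).
\]
The right-hand side tends to $6cK\delta/\eps^4$ as $n\to\infty$, which is at
most $\eta$ for small $\delta$. This proves (ii).
\end{proof}

\subsection{Example}

Consider two points of mass $1/2$ at a random distance $R$, uniform on
$(0,1)$. The $\rho$-spectrum is $(0,\frac12\ind\{R<\rho\})$, so
Theorem~\ref{thm:main} becomes Donsker's theorem for the uniform empirical
process. Every proof of Theorem~\ref{thm:main} must therefore prove that
result or import it. The argument above proves it, and the passage from
indicators to general spectra costs only the variables $U_i$ and one
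application of Jensen's inequality.

The same example explains the choice of normalisation in \eqref{eq:form},
which is the one used in the examples and in the proof of the limit theorem in
\cite{MM}. The operator of \cite{BIK} is further normalised by $\rho^2$ and by
the masses of balls. Here its largest eigenvalue is
$\rho^{-2}\ind\{R<\rho\}$, with mean $1/\rho$ for $0<\rho\le1$. The empirical
mean vanishes near $\rho=0$, so with that normalisation the centred process
would not even be bounded.

\end{document}
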